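# Parent-First Futures and Cache Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

A *future* lets a thread start a computation now and collect, or *touch*, its result later. Herlihy and Liu proved that structured single-touch futures have good cache locality if each new future runs before its parent continues. Work stealing then incurs $O(CPT_\infty^2)$ additional cache misses in expectation, for $P$ processors with $C$ cache lines each and span $T_\infty$. For the opposite, *parent-first*, choice they found a bad execution of work stealing. This leaves open whether a better scheduler would remove the difficulty.

We show that no online scheduler does, if futures may be returned as values. Suppose that the sequential parent-first execution, when blocked, starts either the newest unstarted future or the future it is waiting for (*inlining*). There are random structured single-touch computations with work $T_1$ and span $O(\log^2T_1)$ on which every online scheduler with speedup at least a constant above 1 incurs $\Omega(T_1/\log T_1)$ additional misses in expectation. For inlining, the span can be $O(\log T_1)$, although an offline schedule always achieves time $O(T_1/P+T_\infty)$ with $O(CPT_\infty^2)$ additional misses.

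If futures are passed only as arguments, inlining does remove the difficulty. A centralized online scheduler, whose bookkeeping we do not charge, takes time $T_1/P+O(T_\infty)$ and incurs $O(CPT_\infty^2/\log T_\infty)$ additional misses. This is optimal among online schedulers with that running time, when $P\ge2$ and $T_\infty$ is at least a large constant times $CP$.

## 1 Introduction

A programmer who has tuned a program for one cache would like that effort to carry over to a parallel run. The usual way to prove that it does is to count *deviations*, the places where a processor departs from the sequential order [1, 10]. Parsimonious work stealing incurs $O(PT_\infty)$ expected deviations on fork-join programs [1]. With $t$ touches of arbitrary futures, the worst case rises to $\Theta(PT_\infty+tT_\infty)$ [10].

Herlihy and Liu [7] removed the dependence on $t$ for *structured single-touch* computations. They proved a bound of $O(PT_\infty^2)$ deviations, and hence $O(CPT_\infty^2)$ additional misses. Singer, Xu and Lee [9] matched this bound with a proactive scheduler. Both results run the future first at each fork.

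Library runtimes commonly continue with the parent instead, a policy also called help-first [6]. For this policy, Herlihy and Liu constructed an execution with $\Omega(tT_\infty)$ deviations [7, Theorem 10]. That is one execution of one scheduler, in which a blocked processor always starts the newest future in its deque. Another scheduler might do better. So might *inlining*, which runs an unstarted future at its touch, as leapfrogging [11] and the Task Parallel Library [8] do. We ask how far these changes can extend the locality guarantee, and obtain three results.

First, no online scheduler extends it to the whole class. On computations of span $O(\log^2T_1)$, saving any constant fraction of the sequential time costs $\Omega(T_1/\log T_1)$ deviations, and likewise additional misses. The trivial upper bound is $T_1$. The scheduler may be randomized and centralized, and may move threads freely. The sequential execution may use the rule of [7], inlining, or any mixture of the two.

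Second, for inlining the obstacle is lack of information. An offline schedule always achieves the bounds of [7]. Online, the overhead can be exponential in the span, even when the sequential execution has only $2C$ misses.

Third, these lower bounds use futures that return other futures, which [7] permits. If futures are passed only as arguments, the optimal worst-case number of deviations from the inlining execution is $\Theta(PT_\infty^2/\log T_\infty)$ for online schedulers with time $T_1/P+O(T_\infty)$. The lower bound needs $P\ge2$ and $T_\infty$ at least a large constant times $\log P$. When $T_\infty$ is at least a large constant times $CP$, the resulting cache bound is tight as well, including its factor $C$.

Sections 2 and 3 give the model and the cost measures. Section 4 defines the classes of computations and their sequential orders. Section 5 proves the first two results, Section 6 proves the third, and Section 7 concludes.

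## 2 Model

We use the DAG model of [7], restricted to futures that are touched once.

### 2.1 Computation DAG

A computation is a DAG of unit-time nodes. The nodes are partitioned into *threads*, which are chains of *continuation edges*. The main thread runs from the root to the final node. Every other thread $f$ is a *future*. A *future edge* enters its first node from a node $\mathrm{fork}(f)$ of its *parent* thread. A *touch edge* leads from its last node to a node $\mathrm{touch}(f)$ of its *consumer* thread. There are no other edges.

A node forks at most one future and touches at most one. Neither the root nor a child of a fork is a touch, and the last node of a thread is not a fork. A node that is neither a fork nor a touch is *ordinary*. The *local parent* of a touch is the node before it in its thread. Every node counts as its own ancestor and descendant.

The *work* $T_1$ is the number of nodes, and the *span* $T_\infty$ is the number of nodes on a longest path. The continuation and future edges form a binary tree, the *spawn tree*. We write $\mathrm{sub}(z)$ for its subtree rooted at $z$, and $G(t)$ for the subtree rooted at the first node of thread $t$.

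In our constructions, every thread begins and ends with an ordinary node, and an ordinary node precedes every touch. We leave these nodes implicit. A *parallel loop* forks half of its iterations, runs the other half, and touches the forked half, recursively. A loop with $m$ iterations adds $O(m)$ work and $O(1+\log m)$ span.

## 3 Scheduling and Cache Locality

An unexecuted node is *ready* once its parents have been executed. In each step of a *schedule*, each of $P$ processors executes at most one ready node.

An *online* scheduler learns the DAG by executing it. Executing a node reveals:

- its memory access, if it has one;
- whether it forks a future, and whether it ends its thread;
- which future the thread's next node touches, if that node is a touch.

Threads are named by their positions in the spawn tree. The scheduler may use everything revealed, together with random bits. Its decisions take no time.

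Each node accesses at most one memory block. Each processor has a private, initially empty, fully associative LRU cache of $C$ lines. Fix a sequential *reference order* of the nodes. A node $z$ that follows $y$ in this order is a *deviation* unless $y$ is the previous node executed by the processor that executes $z$. The *additional misses* of a schedule are its total misses minus those of the reference order.

**Lemma 1** (Acar, Blelloch and Blumofe [1]). *A schedule with $D$ deviations has at most $CD$ additional misses.*

## 4 Structured Computations

Let $u_f$ be the node after $\mathrm{fork}(f)$ in the parent thread of $f$.

**Definition 2.** A computation is *structured single-touch* if, for every future $f$, the local parent of $\mathrm{touch}(f)$ is a descendant of $u_f$. It is *scoped* if this local parent always lies in $\mathrm{sub}(u_f)$, which we call the *scope* of $f$.

The first condition is that of [7], in the form used in their proofs. It allows a future to reach its consumer through arguments and return values. The second allows only arguments. Scoped computations include fork-join programs. They also let a thread touch its futures in any order or hand them to threads it forks later.

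A future is *pending* if it has been forked but not started. In a *parent-first* sequential execution, the processor stays with its current thread while that thread's next node is ready. If the thread ends and its consumer is waiting for it, the consumer resumes. Otherwise, when the thread blocks or ends, the processor must choose a pending future to start.

**Definition 3.** A parent-first order is *standard* if each choice is either the most recently forked pending future or the future at whose touch the current thread has just blocked. The *inline order* always makes the second choice.

Always making the first choice gives the parent-first execution of [7].

The inline order exists for every structured single-touch computation. When a thread reaches $\mathrm{touch}(f)$, the future $f$ has been forked, and nothing else could have started it. This order is obtained from the main thread by recursively inserting each future immediately before its touch.

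## 5 Structured Single-Touch Computations

### 5.1 Offline Schedules

Reversing time turns inlining into future-first execution, so the guarantee of [7] carries over offline.

**Theorem 4.** *For every structured single-touch computation and every $P$, some schedule has length $O(T_1/P+T_\infty)$ and has $O(PT_\infty^2)$ deviations and $O(CPT_\infty^2)$ additional misses relative to the inline order.*

**Proof.** Reverse all edges. Forks and touches exchange roles, and the conventions of Section 2 are preserved. The node $u_f$ exchanges roles with the local parent of $\mathrm{touch}(f)$, so the reversed computation is also structured single-touch. Its future-first order inserts each future immediately after its fork [7, Lemma 4]. This is the reverse of the original inline order.

On the reversed computation, future-first work stealing takes expected time $O(T_1/P+T_\infty)$ [3] and incurs $O(PT_\infty^2)$ expected deviations [7, Theorem 8]. By Markov's inequality, some execution is within a factor 3 of both expectations.

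Read that execution backward. The result is a valid schedule for the original computation. Two nodes that were consecutive on a processor remain consecutive, so the number of deviations is unchanged. Lemma 1 bounds the misses. ∎

### 5.2 Hiding Work from an Online Scheduler

Hiding an important task among indistinguishable ones is a familiar device in non-clairvoyant scheduling; see [2] for a recent use. Our lower bounds arrange for every wrong guess to cost a deviation.

A *pool* consists of a set of futures and a node called its *gate*. Each of these futures begins with a *header* of $\ell$ ordinary nodes, the last of which is its *probe*. One future, the *needle*, continues with a *body*. The others, the *decoys*, end at their probes. The needle of each pool is chosen uniformly and independently.

A future in a pool is *early* if its probe is executed in the same step as the gate or before it. Let $q$ be the total number of early decoys.

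**Definition 5.** A *hiding computation* with parameters $(n,L,p,K)$ contains $n$ *workers*, which are chains of $L$ ordinary nodes, divided into $p$ *tracks*. Each pool *covers* some workers, and a pool covering $j$ workers has $2Kj+1$ futures. Two conditions must hold.

- **(H1)** Until the gate of a pool or its needle's probe is executed, nothing revealed depends on the choice of that needle, except that the futures probed so far are decoys.
- **(H2)** In every schedule, two workers of a track run in disjoint time intervals unless one of them is covered by a pool whose needle is early.

Expectations below are over both the computation and the scheduler's random bits.

**Lemma 6.** *If an online scheduler takes time $T$ on a hiding computation, then*
$$\mathbb E q\ \ge\ K\left(n-\frac{p\,\mathbb E T}{L}\right).$$

**Proof.** Consider a pool with $M=2Kj+1$ futures. Fix all random choices except its needle. Consider the run in which every probe of this pool finds a decoy, stopped after the step that executes the gate or the last remaining probe. Let $e_1,\dots,e_m$ be the futures probed in this run, in order of time.

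By (H1), the real run agrees with this one through the step that executes the gate or the needle's probe. If the needle is $e_i$, it is early and at least $i-1$ decoys are early. Otherwise it is not early and $m$ decoys are early. So the needle is early with probability $m/M$, and the expected number of early decoys in the pool is at least
$$\frac{m(m-1)/2+m(M-m)}{M}\ \ge\ \frac mM\cdot\frac{M-1}{2}\ =\ Kj\cdot\frac mM .$$

Summing over pools shows that $\mathbb Eq$ is at least $K$ times the expected number of workers covered by pools with early needles. By (H2), at most $pT/L$ workers are not so covered. ∎

Say that a computation *passes results* if its only memory accesses are the following. Each header has $\ell=C$ nodes and accesses $C$ blocks private to its future. The blocks of each decoy are then reread by descendants of its touch.

**Lemma 7.** *Suppose that, in the reference order, the first node of each decoy directly follows a descendant of its gate. Then every schedule has at least $q$ deviations.*

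*Suppose also that the computation passes results, that the touch of each decoy is a proper descendant of its gate, and that the reference order accesses no other block between the start of a decoy and the end of its rereading. Then every schedule has at least $C(q-Pg)$ additional misses, where $g$ is the number of pools.*

**Proof.** The first node of an early decoy is executed no later than its predecessor in the reference order. It is therefore a deviation.

Under the further assumptions, the reference order misses exactly once on each block. Any schedule misses at least once on each block. Suppose a pool has $q'$ early decoys. At the end of the step that executes its gate, their $Cq'$ blocks have been accessed and have yet to be reread. At most $CP$ of these blocks are in a cache, and each of the others causes a second miss. Sum over the pools. ∎

### 5.3 Any Standard Order

We define a procedure $X(h)$ whose two halves could run in parallel, but whose second half is hard to find. It uses a *producer tree*, in the style of [4]. This is a balanced binary tree of futures, called *producers*, in which each internal future forks its two children and returns them untouched.

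```
X(0):    run a worker

X(h):    fork the root r of a producer tree with K·2^h + 1 leaves
         X(h-1)
         execute the gate, an ordinary node
         Walk(r)

Walk(f): touch f
         if f is internal, with children f0 and f1:
             fork a thread w that runs Walk(f0)
             Walk(f1)
             touch w
         if f is a decoy:
             reread its blocks with a chain of ℓ nodes
```

The leaves of the producer tree form a pool, and each header accesses $\ell$ private blocks. The needle's body is a second call $X(h-1)$, and the pool covers the $2^{h-1}$ workers of that call. The main thread runs $X(H)$.

The computation is structured single-touch. The futures $r$ and $w$ are touched later in their own parent threads. The children of a producer $f$ are touched below $\mathrm{touch}(f)$, which follows every node of $f$.

**Lemma 8.** *In any standard order of this computation, the last node of each producer is directly followed by its touch. The first node of each decoy directly follows a descendant of its gate.*

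**Proof.** Regard a call $X(h)$ as including all threads it creates, directly or indirectly. A call touches exactly the futures it creates.

We first show that a call runs without interruption. Whenever a choice is made, no started thread has a ready node. If the call is unfinished, the calling thread is therefore waiting for a future of the call. Following the waits leads to a pending future of the call, which is newer than every pending future outside it. So both standard choices stay inside the call.

It follows that $r$ stays pending during the first recursive call, and starts only after the calling thread has blocked at $\mathrm{touch}(r)$. We claim that every producer starts only when its consumer is already waiting for it.

Suppose this holds for an internal producer $f$. It contains no touch, so it runs to its end. Its consumer then resumes, forks $w$, and blocks at $\mathrm{touch}(f_1)$, with no choice in between. This proves the claim for $f_1$. If $f_0$ is chosen as the touched future, the claim for it is immediate. If $f_0$ is chosen as the newest pending future, then the newer thread $w$ has already started and has run directly to $\mathrm{touch}(f_0)$. The claim follows by induction, and it gives the first assertion.

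Thus each producer, including the needle with its body, runs without interruption and is followed by its touch. The node just before the start of a decoy must then belong to $\mathrm{Walk}(r)$ or to a thread it creates. All such nodes are descendants of the gate. ∎

**Theorem 9.** *Fix $0<\varepsilon<1$, and measure overhead against any standard order.*

*(a) There are distributions over structured single-touch computations, with arbitrarily large fixed work $T_1$ and span $O(\log^2T_1)$, on which every online scheduler with expected time at most $(1-\varepsilon)T_1$ incurs $\Omega(\varepsilon^2T_1/\log T_1)$ expected deviations. The number of processors is unrestricted.*

*(b) For every $P$ and $C$ there are such distributions on which every $P$-processor online scheduler with expected time at most $(1-\varepsilon)T_1$ incurs $\Omega(\varepsilon^2T_1/\log T_1)$ expected additional misses.*

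**Proof.** We check that $X(H)$ is a hiding computation with $n=2^H$ and $p=1$. A needle differs from a decoy only from its probe onward, and the walk begins after the gate. This gives (H1).

For (H2), take two workers and the smallest call containing both. One worker lies in the first recursive call and precedes the gate. The other lies in the needle. Unless that needle is early, the second worker starts after the gate.

The work satisfies $W_h=2W_{h-1}+O(K\ell2^h)$ with $W_0=L$. Hence $T_1\le nL+c_0K\ell nH$ for a constant $c_0$, and $T_1$ does not depend on the needles. Set $L=\lceil2c_0K\ell H/\varepsilon\rceil$, so that $T_1\le(1+\varepsilon/2)nL$.

No path meets both recursive calls of $X(h)$. The span therefore satisfies $S_h\le S_{h-1}+O(h+\log K+\ell)$ with $S_0=L$. For $H\ge K\ell/\varepsilon$, the span is $O(H^2)=O(\log^2T_1)$.

The time assumption gives $\mathbb ET\le(1-\varepsilon/2)nL$. By Lemma 6, $\mathbb Eq\ge\varepsilon Kn/2$. By Lemma 8, the reference order meets the conditions of Lemma 7.

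For (a), take $K=\ell=1$. The expected number of deviations is at least $\varepsilon n/2$, and $T_1=O(nH/\varepsilon)$.

For (b), take $\ell=C$ and $K=\lceil4P/\varepsilon\rceil$. There are fewer than $n$ pools, so the expected number of additional misses is at least
$$C(\varepsilon Kn/2-Pn)\ \ge\ \varepsilon CKn/4 .$$
Here $T_1=O(CKnH/\varepsilon)$. In both cases $H\le\log_2T_1$ completes the proof. ∎

### 5.4 Inlining at Each Touch

For the inline order we can reduce the span to a logarithm, the least possible order of growth. We can also make the sequential execution nearly free of misses.

**Theorem 10.** *Fix $0<\varepsilon<1$ and $C$. There are distributions over structured single-touch computations, with arbitrarily large fixed work $T_1$ and span $O(\varepsilon^{-1}\log T_1)$, whose inline orders have at most $2C$ misses. On them, every online scheduler with expected time at most $(1-\varepsilon)T_1$, on any number of processors, incurs $\Omega(\varepsilon^2T_1/\log T_1)$ expected deviations from the inline order and $\Omega(\varepsilon^2T_1/\log T_1)$ expected misses.*

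**Proof.** Take a complete binary tree with $n=2^H$ leaves, one for each worker, and let $p=K=\ell=1$. Each vertex $a$ has a pool that covers the workers below $a$. Let $N_a$ be its needle.

Each vertex also has a *builder* thread $B_a$. This thread first forks the builders of the children of $a$, if any. It then runs a parallel loop whose iterations fork the futures of the pool of $a$. It returns the child builders and the pool's futures untouched.

To *open* $a$ is to touch $B_a$ and then touch $N_a$. The touch of $B_a$ is the gate of the pool. If $a$ is a leaf, the body of $N_a$ is a worker. Otherwise the body opens the left child of $a$ and then the right child. The main thread forks the root's builder, opens the root, and finally touches all decoys in a parallel loop.

The single node of each decoy accesses one of $2C$ blocks, chosen uniformly and independently. No other node accesses memory. Assign the decoys to the iterations of the final loop so that the inline order meets them sorted by block. That order then has at most $2C$ misses.

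The computation is structured single-touch. The needle $N_a$ is forked within the scopes of the two builders it touches. Every future in the pool of $a$ is touched below $\mathrm{touch}(B_a)$, which follows the whole loop of $B_a$. All remaining futures are touched by their parents.

Paths ending in builders have $O(H)$ nodes. By induction on the height $h$ of $a$, paths ending in $N_a$ have at most $L+O(H)+O(h)$ nodes. The final loop adds $O(H)$, so the span is $L+O(H)$. The work is $nL+O(nH)$. Choose $L=\Theta(H/\varepsilon)$ so that $T_1\le(1+\varepsilon/2)nL$.

Condition (H1) holds because each needle is touched after its gate and the final loop follows all gates. For (H2), take two workers and suppose that the right one has no early needle on its root path. Let $a_0$ and $a_1$ be the left and right children of their lowest common ancestor. The gate of $a_1$ follows the end of $N_{a_0}$, which follows the left worker. The body of $N_{a_1}$ starts after this gate and contains the next gate on the path to the right worker. Continuing down the path shows that the right worker starts after the left one ends.

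Lemma 6 now gives $\mathbb Eq\ge\varepsilon n/2=\Omega(\varepsilon^2T_1/\log T_1)$. In the inline order, each decoy directly follows a node of the final loop. Lemma 7 therefore gives the bound on deviations.

When an early decoy is executed, the final loop has not begun. The decoy's block is thus independent of the history, including the contents of the executing processor's cache. That cache holds at most $C$ of the $2C$ blocks, so the access misses with probability at least $1/2$. The expected number of misses is at least $\mathbb Eq/2$. ∎

For fixed $\varepsilon$, this overhead is $2^{\Omega(T_\infty)}$. By Theorem 4, the same computations have fast offline schedules with only $O(CPT_\infty^2)$ misses.

## 6 Scoped Computations

We now forbid returned futures. Throughout this section, the reference order is the inline order.

### 6.1 An Inlining Scheduler

A thread is *live* from the time it is first given a processor until it ends. A live thread is *running* if it has a processor, and *waiting* otherwise. Write $\mathrm{next}(t)$ for its first unexecuted node.

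An *inlining scheduler* starts with the main thread running. In each step, every running thread executes its next node. Then the following rules apply.

1. If a running thread's next node touches an unfinished future $f$, the thread starts waiting. Its processor passes to $f$ if $f$ is pending, and becomes free otherwise.
2. If a thread has ended, its processor passes to its consumer if the consumer is waiting for it, and becomes free otherwise.

At the start of the next step, a free processor may *steal* a pending future and run it.

A running thread always has a ready node, and a waiting thread always waits for a live future. Each future has one consumer, so the live threads form at most $P$ *chains*. Each chain has a running thread at the bottom, and every other thread in it waits for the one below.

**Lemma 11.** *An inlining scheduler incurs at most two deviations per steal.*

**Proof.** A node that is neither a touch nor the first node of a thread directly follows its thread predecessor on the same processor. Suppose a future $f$ is not stolen. By rule 1, its first node directly follows the local parent of its touch on the same processor. By rule 2, its touch directly follows its last node. All of these successions agree with the inline order. ∎

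It remains to decide what to steal. Write $k=T_\infty$. For a live thread $t$, let $h(t)$ be the number of nodes on a longest path from $\mathrm{next}(t)$ to the last node of $t$.

**Lemma 12.** *When an inlining scheduler runs a scoped computation, the following hold.*

*(a) Every path from $G(t)$ to the final node contains the last node of $t$. In particular, the parent of a pending future is live.*

*(b) If $t'$ is above $t$ in a chain, every such path contains $\mathrm{next}(t')$.*

*(c) For live $t$, the subtree $\mathrm{sub}(\mathrm{next}(t))$ has at most $2^{h(t)}-1$ nodes. Moreover, $\sum_{t\text{ live}}h(t)\le Pk$.*

**Proof.** A future forked in $G(t)$ has its scope, and hence its touch, in $G(t)$. So the only edge that can leave $G(t)$ is the touch edge of $t$. This proves (a). Applying (a) repeatedly up the chain proves (b).

By (a), each spawn-tree path from $\mathrm{next}(t)$ extends to a path to the last node of $t$, and so has at most $h(t)$ nodes. The spawn tree is binary, which gives the size bound. Along a chain, the paths defining $h(t)$ join into a single path. Each chain therefore contributes at most $k$ to the sum. ∎

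Any two scopes are nested or disjoint. Say that $f$ *encloses* $g$ if the scope of $f$ strictly contains that of $g$. A member of a set of futures is *innermost* if it encloses no other member. The innermost members have disjoint scopes.

The scheduler works in *passes*. A pass begins between steps, before any steals, by listing some pending futures. During the pass, free processors steal listed futures as long as any are pending, and steal nothing else. The pass lasts at least one step. It ends as soon as every listed future has executed its first node. Hence only the last step of a pass can have an idle processor.

Passes are grouped into phases $i=1,2,\dots$. In phase $i$, let $R=\lceil\sqrt i\,\rceil$. Let $S$ be the set of futures pending when the phase begins, and let $S_r$ be the members of $S$ still pending when its $r$th pass begins. A pending future is *fresh* if it is among the first $i$ futures that its parent forks during this phase. The phase has three parts.

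- **Pruning.** Pass $r$, for $r=1,\dots,R$, lists the innermost members of $S_r$.
- **Draining.** One pass lists the members of $S_{R+1}$ that are enclosed by fewer than $i$ members of $S_{R+1}$.
- **Top passes.** There are $i$ further passes. Each selects, in every chain, the highest thread that has a fresh child, if there is one. It lists the fresh children of the selected threads.

These lists depend only on the revealed part of the DAG, so the scheduler is online. It does not need to know $k$.

The logarithmic saving comes from pruning. A thread that must still bring about $R$ touches needs about $\log R$ span to do so, and the live threads have only $Pk$ span to share.

**Lemma 13.** *The set $S_{R+1}$ has at most $Pk/\log_2(R+1)+2PR$ innermost members.*

**Proof.** Call a thread *old* if it is live when the phase begins, and evaluate $h$ at that time. The nodes then unexecuted are partitioned into *territories*: the subtree $\mathrm{sub}(\mathrm{next}(o))$ for each old thread $o$, and $G(g)$ for each $g\in S$.

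The *holder* of $f\in S$ is the thread whose territory contains $\mathrm{touch}(f)$. This touch is in the scope of $f$, and $\mathrm{fork}(f)$ has been executed. Hence the whole territory lies in the scope of $f$. In particular, if the holder belongs to $S$, then $f$ encloses it. Call $f$ *anchored* if its holder is old. By Lemma 12(a), a holder cannot end before a future it holds.

Let $e$ be innermost in $S_{R+1}$. For each $r\le R$, choose an innermost member $f_r$ of $S_r$ whose scope lies in that of $e$. These futures are distinct, because $f_r\notin S_{r+1}$.

Suppose first that every $f_r$ is anchored. Their $R$ touches lie in old territories inside the scope of $e$. Summing over the old threads $o$ with territory in this scope, Lemma 12(c) gives
$$R\ \le\ \sum_o\bigl(2^{h(o)}-1\bigr)\ \le\ 2^{\sum_oh(o)}-1 .$$
Different choices of $e$ have disjoint scopes. By Lemma 12(c) again, at most $Pk/\log_2(R+1)$ choices of $e$ are of this kind.

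Now suppose that some $f_r$ is not anchored. Pass from $f_r$ to its holder, and repeat until an anchored future $g\in S$ is reached. This terminates because the scopes shrink. Let $o$ be the holder of $g$. Both the scope of $g$ and the territory of $o$ lie in the scope of $e$, so either $g$ or $o$ suffices to identify $e$.

Consider the moment when pass $r$ begins. Since $f_r$ encloses $g$ and is innermost in $S_r$, the future $g$ has started. Since $f_r$ is pending, neither $g$ nor $o$ has ended. There are two cases.

- *The thread $o$ has executed a node in this phase.* Then all threads that were below it when the phase began have ended. So $o$ is the lowest unfinished thread of one of the original chains. There are at most $P$ such threads.
- *The thread $o$ has executed no node in this phase.* Then its whole territory is unexecuted. A thread could be waiting at $\mathrm{touch}(g)$ only if that node were the root of the territory. This is impossible, since $g$ was pending when the phase began. So $g$ is the top of a current chain. There are at most $P$ such futures.

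Each $r$ therefore accounts for at most $2P$ further choices of $e$. ∎

The next lemma is a delay-sequence argument in the manner of [5].

**Lemma 14.** *If the computation is unfinished at the end of phase $N$, then $1+2+\dots+N\le3k$.*

**Proof.** When a top pass selects a waiting thread, *mark* the touch at which it waits. After that pass, the thread has no fresh child, and it gets none until it resumes. So no touch is marked twice.

We prove the following claim by induction on $i$.

> Let $\rho$ be a path to the final node from a node $z$ that is unexecuted at the end of phase $i$. Then $\rho$ can be extended backward so that $2a+b\ge1+\dots+i$, where $a$ is the number of nodes added and $b$ is the number of nodes of the extended path marked in phases $1,\dots,i$.

Since $a,b\le k$, the lemma follows by taking $z$ to be the final node. The claim is trivial for $i=0$.

For $i\ge1$, put $y_{i+1}=z$. For $r=i,i-1,\dots,1$, choose an ancestor $y_r$ of $y_{r+1}$ that is ready when the $r$th top pass begins, and extend the path back to it. If $y_r\ne y_{r+1}$, this adds a node. Otherwise $y_r$ stays ready throughout the pass. It is then the first node of a future $f$ that was pending but not listed. There are three cases.

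*Case 1: $f$ is fresh.* The pass selected a thread above the parent of $f$ in its chain. By Lemma 12(b), the touch marked by this selection lies on our path. Continue with the next $r$.

*Case 2: $f$ was forked in this phase and is not fresh.* Its parent executed at least $i$ earlier forks in this phase. Extend the path from $y_r$ along the parent back to the first of them. This adds at least $i$ nodes and reaches a node unexecuted at the end of phase $i-1$. The claim for $i-1$ completes the extension.

*Case 3: $f$ was forked before this phase.* Let $A$ consist of $f$ and all futures that enclose it. Their scopes are nested, and their forks lie on the spawn-tree path to $y_r$. Call phase $m$ *full* if its draining pass lists $m$ members of $A$.

That pass lists the outermost $m$ members of $A\cap S_{R+1}$, or all of them if there are fewer. Hence, if phase $m$ is not full, every member of $A$ forked before phase $m$ has started by the end of its draining pass. In particular, phase $i$ is full. Phase 1 is not, because its set $S$ is empty.

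Let $j<i$ be the last phase before $i$ that is not full. The draining passes of phases $j+1,\dots,i$ list $\sum_{m=j+1}^im$ distinct members of $A$, all forked in phase $j$ or later. Extend the path from $y_r$ up the spawn tree to the highest of their forks. This adds at least
$$\sum_{m=j+1}^im\ \ge\ \frac12\sum_{m=j}^im$$
nodes, and it reaches a node unexecuted at the end of phase $j-1$. The claim for $j-1$ completes the extension.

If Cases 2 and 3 never occur, each of the $i$ top passes contributes a new node or a distinct mark from phase $i$. The node $y_1$ is unexecuted at the end of phase $i-1$, and the claim for $i-1$ again completes the extension. ∎

**Theorem 15.** *On every scoped computation, this deterministic online scheduler takes time $T_1/P+O(T_\infty)$. Relative to the inline order, it incurs $O(PT_\infty^2/\log T_\infty)$ deviations and $O(CPT_\infty^2/\log T_\infty)$ additional misses.*

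**Proof.** By Lemma 14, there are $O(\sqrt k)$ phases. Phase $i$ has $O(i)$ passes, so there are $O(k)$ passes in all. Each has at most one step with an idle processor, which gives the time bound.

Futures with the same parent have nested scopes. A pruning pass therefore lists at most one future per live thread, and so at most $Pk$ futures by Lemma 12. Each future listed by the draining pass equals or encloses an innermost member of $S_{R+1}$, and at most $i$ listed futures do so for any one member. A top pass lists at most $Pi$ futures.

By Lemma 13, the number of steals in phase $i$ is at most
$$RPk+i\left(\frac{Pk}{\log_2(R+1)}+2PR\right)+Pi^2,\qquad R=\lceil\sqrt i\,\rceil .$$
Summing over the $O(\sqrt k)$ phases gives
$$O\!\left(Pk^{7/4}+\frac{Pk^2}{\log k}+Pk^{3/2}\right)=O\!\left(\frac{Pk^2}{\log k}\right).$$
Lemmas 11 and 1 finish the proof. ∎

### 6.2 A Matching Lower Bound

The next theorem applies to all online schedulers, whether or not they inline. Its case $\alpha=1$ matches Theorem 15 for every $P\ge2$.

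**Theorem 16.** *For all $\alpha\ge1$ and $\beta\ge0$ there is a constant $c$ with the following property. Let $P\ge2\alpha$, and suppose that an online scheduler has expected time at most $\alpha T_1/P+\beta T_\infty$ on every scoped computation. Measure overhead against the inline order.*

*(a) For every integer $k\ge c\log_2P$, it incurs $\Omega\bigl(Pk^2/(\alpha\log k)\bigr)$ expected deviations on some scoped computation of span $\Theta(k)$.*

*(b) For every integer $k\ge cCP$, it incurs $\Omega\bigl(CPk^2/(\alpha\log k)\bigr)$ expected additional misses on some scoped computation of span $\Theta(k)$.*

**Proof.** For (a), let $K=\ell=1$. For (b), let $K=32P$ and $\ell=C$. In both cases set
$$p=\lfloor P/(2\alpha)\rfloor,\qquad m=\lfloor k/\log_2k\rfloor,\qquad b=\lfloor k/K\rfloor,\qquad L=k .$$
Each header accesses $\ell$ private blocks. To *collect* a set of decoys is to run a parallel loop with one iteration for each. The iteration touches its decoy and rereads the decoy's blocks in a nested parallel loop.

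The main thread runs a parallel loop with $p$ iterations, one per track. Each iteration forks futures $F_1,\dots,F_m$ in this order and touches $F_m$. The thread $F_j$ does the following.

1. It forks, one at a time, the $2Kb+1$ futures of an *outer* pool.
2. It touches $F_{j-1}$, if $j>1$.
3. It executes the pool's gate, touches the needle, and collects the decoys.

The body of an outer needle forks, one at a time, the futures of $b$ *inner* pools, each of size $2K+1$. For each inner pool in turn, it then executes the gate and touches the needle. Finally it collects all the inner decoys.

The body of an inner needle is a worker. An inner pool covers its own worker, and an outer pool covers the $b$ workers below its needle. There are $n=pmb$ workers and at most $2n$ pools. Every future is touched within its scope.

An outer needle depends on no other $F_j$ than its parent, so paths ending in it have $O(\log p+m+Kb+\ell+L)=O(k)$ nodes. A path from the end of $F_{j-1}$ to the end of $F_j$ has $O(\log k)$ nodes. The span is therefore $O(k+m\log k)=O(k)$, and it is at least $k$. The work is $nk+O(nK\ell)$, which is at most $\frac76nk$ when $c$ is large.

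Condition (H1) holds because each needle is touched after its gate, and each collection follows the gates of all the pools involved.

For (H2), consider a worker for which neither covering needle is early. It starts after its inner gate, which follows the earlier workers of the same outer needle. That inner gate is executed after the outer needle's probe, and hence after the outer gate. The outer gate follows all workers of $F_1,\dots,F_{j-1}$. So the worker starts after all earlier workers of its track have ended.

Since $T_1/p\ge mk$, a sufficiently large $c$ gives
$$\mathbb ET\ \le\ \frac{T_1}{2p}+O(\beta k)\ \le\ \frac{3T_1}{4p}\ \le\ \frac{7nk}{8p}.$$
By Lemma 6, $\mathbb Eq\ge Kn/8$. Moreover,
$$Kn=pmKb\ \ge\ pmk/2=\Omega\!\left(\frac{Pk^2}{\alpha\log k}\right).$$

In the inline order, a decoy directly follows the local parent of its touch, which is a descendant of its gate. Its blocks are then reread before any other access. Lemma 7 therefore applies. In case (a), the expected number of deviations is at least $Kn/8$. In case (b), the expected number of additional misses is at least
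$$C(Kn/8-2Pn)=CKn/16 .$$
Some fixed choice of needles attains each expectation. ∎

## 7 Conclusions

For standard parent-first orders, no online scheduler can restore the locality guarantee of Herlihy and Liu on all structured single-touch computations while keeping a constant-factor speedup. For the inline order, the cause is the ability to return futures. With it, the online overhead can be exponential in the span, although good offline schedules exist. Without it, the optimal overhead is $\Theta(CPT_\infty^2/\log T_\infty)$ in the range of Theorem 16(b).

Our upper bounds concern only the inline order. We have not determined the optimal overhead for the newest-future order, either offline or on scoped computations. The scheduler of Theorem 15 is centralized, and we have not charged for maintaining its lists. Whether a distributed scheduler can attain the same bounds with those costs included remains open.

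## References

[1] U. A. Acar, G. E. Blelloch and R. D. Blumofe. The data locality of work stealing. SPAA 2000.

[2] K. Agrawal, O. Druzgal, M. Prabhu and J. Zhao. Non-clairvoyant scheduling is hard even for trees. arXiv:2610.11006, 2026.

[3] N. S. Arora, R. D. Blumofe and C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. SPAA 1998.

[4] G. E. Blelloch and M. Reid-Miller. Pipelining with futures. SPAA 1997.

[5] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46(5), 1999.

[6] Y. Guo, R. Barik, R. Raman and V. Sarkar. Work-first and help-first scheduling policies for async-finish task parallelism. IPDPS 2009.

[7] M. Herlihy and Z. Liu. Well-structured futures and cache locality. PPoPP 2014. Statement numbers refer to arXiv:1309.5301.

[8] D. Leijen, W. Schulte and S. Burckhardt. The design of a task parallel library. OOPSLA 2009.

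[9] K. Singer, Y. Xu and I-T. A. Lee. Proactive work stealing for futures. PPoPP 2019.

[10] D. Spoonhower, G. E. Blelloch, P. B. Gibbons and R. Harper. Beyond nested parallelism: tight bounds on work-stealing overheads for parallel futures. SPAA 2009.

[11] D. B. Wagner and B. G. Calder. Leapfrogging: a portable technique for implementing efficient futures. PPoPP 1993.
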